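\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\xh}{\hat{x}}
\newcommand{\aES}{\alpha^{\mathrm{ES}}}
\newcommand{\aMES}{\alpha^{\mathrm{MES}}}
\newcommand{\aJES}{\alpha^{\mathrm{JES}}}

\title{Inexhaustible Probes: Exact Evaluations and the\\ Inconsistency of Entropy Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

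\begin{document}
\maketitle

\begin{abstract}
Entropy search methods optimize an expensive function by evaluating it where the result is most informative about the maximizer (ES), the maximum value (MES), or both (JES). Their convergence has been an open question. We answer it negatively for exact evaluations, with a standard and correctly specified prior. For every Mat\'ern prior of smoothness $\nu>2$, in every dimension and from every initial design, MES and JES have positive probability of never finding the maximum, so their Bayesian simple regret does not tend to zero (Theorem~\ref{thm:main}). ES fails in the same way on an interval for $2<\nu<3$, from every sufficiently fine initial grid (Theorem~\ref{thm:es}). The Mat\'ern-$5/2$ kernel is thus a counterexample for all three.

The argument parallels the indistinguishability principle of capability-gated planning. An evaluation far from the current best point becomes asymptotically equivalent to a null action, while an evaluation near that point always supplies a fixed amount of information. The same two estimates determine the convergence exponent of the Monte Carlo form of MES. With $K$ posterior samples of the maximum per step, its regret is $O(n^{-1/K})$ up to logarithmic factors and is not $O(n^{-a})$ for any $a>1/K$ (Theorem~\ref{thm:mc}). That algorithm converges only because of its sampling error, and logarithmically many samples suffice to make it inconsistent.
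\end{abstract}

\section{Introduction}

Bayesian optimization places a Gaussian process prior on an unknown function and chooses each evaluation by maximizing a score. One widely used family of scores measures mutual information with the optimum. The target may be its location \citep{villemonteix,hennig,pes}, its value \citep{hoffman,wang}, or the pair \citep{hvarfner,tu}. The weakest guarantee one could ask of such a method is consistency: when the function is drawn from the prior, the expected optimization error should vanish as the budget grows. Expected improvement and the knowledge gradient have this property under exact evaluations for every Gaussian process with continuous paths \citep{bect}. For entropy search, published guarantees concern MES with a single Monte Carlo sample \citep{wang,takeno24}, and Takeno \citep{takeno26} records the analysis of the information criteria themselves as an open problem.

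Hassoon and Dredze \citep{hassoon} recently described a way in which information maximizers fail in a different setting. Their planner can pay for a construction that reveals nothing now but unlocks a decisive measurement later. A myopic score cannot tell the construction from a null action, so any informative probe outranks it, and the planner never builds. Their instances have explicit prerequisites and are designed for the purpose.

We show that this mechanism arises unaided in ordinary Gaussian process optimization, where every action is available from the start. The role of the construction is played by an evaluation in an unpromising region. It may lead to a higher peak, but it says almost nothing by itself. The role of the probe is played by an evaluation near the current peak. The optimum is a continuous quantity, and exact evaluations keep revealing further digits of it. Mutual information is invariant under rescaling, so it values the hundredth digit as highly as the first.

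\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Inconsistency of MES and JES (\S\ref{sec:class}--\ref{sec:lemmas}).} We define a class of policies that contains exact MES, exact JES, and the closed-form MES criterion of \citep{wang}. Every member fails for every Mat\'ern prior with $\nu>2$.
\item \textbf{Inconsistency of ES (\S\ref{sec:es}).} Information about the location alone is more sensitive to the arrangement of nearby design points. In one dimension we prove that ES maintains an arrangement that keeps it trapped.
\item \textbf{The exponent of Monte Carlo MES (\S\ref{sec:mc}).} With $K$ samples the best polynomial rate is exactly $n^{-1/K}$. To our knowledge these are the first upper or lower regret bounds for $K\ge2$.
\end{enumerate}

\paragraph{Scope of the claims.} All results concern exact evaluations, as in deterministic computer experiments. They rule out for entropy search the general consistency theorem that holds for expected improvement. They make no assertion about a fixed positive noise level. The failure probabilities are positive, but we do not estimate their size.

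\section{Problem setting}\label{sec:setting}

The domain is $X=[0,1]^D$. The objective $f$ is a centered stationary Gaussian process with unit variance and Mat\'ern spectral density proportional to $(\kappa^2+|\xi|^2)^{-\nu-D/2}$, where $\kappa>0$ and $\nu>2$. Its paths are twice continuously differentiable. We write $\|h\|$ for the $C^2$ norm, the largest of the suprema over $X$ of $|h|$, $|\nabla h|$, and the operator norm of $\nabla^2h$. Let $f^*=\max_Xf$, and let $x^*$ be the maximizer, with any ties broken lexicographically.

\paragraph{Posterior.} A policy starts from the values of $f$ on a fixed finite set $S_0$, possibly empty. At step $n$ it chooses $x_{n+1}\in X\setminus S_n$ measurably from the history and independent randomness, observes $f(x_{n+1})$, and sets $S_{n+1}=S_n\cup\{x_{n+1}\}$. The \emph{design} is $\bigcup_nS_n$. The posterior $\P_n$ is Gaussian, with mean $\mu_n$ and standard deviation $\sigma_n$. Let $\xh_n$ maximize $\mu_n$, and put
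\[
\mu_n^*=\mu_n(\xh_n),\qquad b_n=\max_{S_n}f,\qquad e_n=f-\mu_n,\qquad \varepsilon_n=\E_n\|e_n\|.
\]
The last quantity depends only on the set $S_n$, and we also write it as $\varepsilon(S_n)$.

\paragraph{Scores.} With $\MI_n$ denoting mutual information under $\P_n$, the three criteria are
\[
\aES_n(x)=\MI_n(x^*;f(x)),\qquad \aMES_n(x)=\MI_n(f^*;f(x)),\qquad \aJES_n(x)=\MI_n((x^*,f^*);f(x)).
\]
The third dominates the other two. Predictive entropy search \citep{pes} is a way of computing the first. Scores and their suprema are always taken over $x\notin S_n$. Wang and Jegelka \citep{wang} implement MES by averaging $\psi(\gamma_n(x;m))$ over samples $m$ of $f^*$, where
\begin{equation}\label{eq:psi}
\gamma_n(x;m)=\frac{m-\mu_n(x)}{\sigma_n(x)},\qquad \psi(t)=\frac{t\phi(t)}{2\Phi(t)}-\log\Phi(t),
\end{equation}
and $\phi,\Phi$ are the standard normal density and distribution function. The function $\psi$ is positive and decreasing, and $\log\psi(t)\sim-t^2/2$ as $t\to\infty$.

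\paragraph{Objective.} The Bayesian simple regret is $R_n=\E[f^*-\mu_n^*]$. It is nonincreasing, and no recommendation based on the first $n$ steps has smaller expected error. A policy is \emph{consistent} if $R_n\to0$. We say that it \emph{fails} if for every $a>0$ there is $p>0$ such that
\[
\P\big(f^*-f(z_n)\ge a\big)\ge p
\]
for every $n$ and every recommendation $z_n$ based on the first $n$ steps. A policy that fails is inconsistent.

\section{Exploration as a gated action}\label{sec:gated}

The separation in \citep{hassoon} has two ingredients. The construction has the score of a null action, and some probe has a higher score in every state visited. Both hold there by the definition of the instance. Here both must be proved, for designs that are chosen adaptively and may be arbitrarily clustered.

We compare the scores along the posteriors that a successful policy would have to produce.

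\begin{definition}\label{def:resolving}
A function $f_0\in C^2(X)$ is \emph{regular} if it has a unique maximizer $x_0$, this point is interior, and $\nabla^2f_0(x_0)$ is negative definite. A deterministic sequence of posteriors is \emph{resolving} if
\[
\sup_{x\in X}\operatorname{dist}(x,S_n)\to0,\qquad \varepsilon_n\to0,\qquad \|\mu_n-f_0\|\to0
\]
for a regular $f_0$. The sets $S_n$ need not be nested. A \emph{remote ball} for the sequence is a closed ball in the interior of $X$ that does not contain $x_0$.
\end{definition}

The objective is regular with positive probability. Almost surely, if $f$ is regular and the design is dense, then the posteriors form a resolving sequence with $f_0=f$ (Appendix~\ref{app:facts}). A standard hidden-peak argument shows that a successful policy needs a dense design.

\begin{lemma}[Hidden peak]\label{lem:peak}
If with positive probability the design is not dense in $X$, then the policy fails.
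\end{lemma}

\section{The separation}\label{sec:separation}

\subsection{The myopic class}\label{sec:class}

A score may be unbounded or may not attain its supremum. We therefore require only that, for a fixed $\theta\in(0,1]$,
\begin{equation}\label{eq:greedy}
\alpha_n(x_{n+1})\ge\theta\min\{1,\ \sup\alpha_n\}.
\end{equation}
Every exact maximizer satisfies this condition.

\begin{definition}[The class $\Pi$]\label{def:class}
A policy belongs to $\Pi$ if it satisfies \eqref{eq:greedy} for scores obeying
\[
\E_n\psi_1\big(\gamma_n(x;f^*)\big)\ \le\ \alpha_n(x)\ \le\ \E_n\psi_2\big(\gamma_n(x;f^*)\big)+\aJES_n(x),
\]
where $\psi_1,\psi_2$ are fixed positive nonincreasing functions that vanish at $+\infty$.
\end{definition}

Given $f^*=m$, the value $f(x)$ is confined to $(-\infty,m]$. Its conditional law therefore has relative entropy at least $-\log\Phi(\gamma_n(x;m))$ with respect to its unconditional law; this is the information lower bound of \citep{takeno22}. Hence MES and JES belong to $\Pi$, with $\psi_1=-\log\Phi$. So does closed-form MES, whose score is $\E_n\psi(\gamma_n(x;f^*))$.

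\subsection{Two lemmas and the main theorem}\label{sec:lemmas}

\begin{lemma}[Remote evaluations are asymptotically null]\label{lem:null}
For every resolving sequence and every remote ball $U$, $\ \sup_{x\in U}\aJES_n(x)\to0$.
\end{lemma}

A small posterior variance does not imply this, because an exact observation can be informative however small its variance is. We show that $f(x)$ becomes nearly independent of the field outside a ball around $x$. We also show that the rare event that $x^*$ lies inside this ball contributes little information.

\begin{lemma}[The probe is inexhaustible]\label{lem:probe}
Let $M_n(t)=\max_X(\mu_n+t\sigma_n)$. For every resolving sequence and $\eta\in(0,1)$ there are $t_0,n_0>0$ such that, for all $t\ge t_0$ and $n\ge n_0$, this maximum is attained outside $S_n$ and
\[
\P_n\big(f^*\ge M_n(t)\big)\le\exp\big(-(1-\eta)^2t^2/2\big).
\]
\end{lemma}

The bound has no factor that grows with $n$. Thus, with high posterior probability, $f^*$ exceeds the mean at one particular point by only a bounded number of that point's standard deviations.

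\begin{theorem}[MES and JES fail]\label{thm:main}
Let $D\ge1$ and $\nu>2$, and let $S_0$ be any finite set. Under every policy in $\Pi$, almost surely on the event that $f$ is regular, the design is not dense. Every policy in $\Pi$ therefore fails.
\end{theorem}

\begin{proof}
Apart from a null set, a run with regular $f$ and dense design gives a resolving sequence. Consider such a run, and fix a remote ball $U$. Since $b_n\to f^*$, there is $\Delta>0$ such that $\mu_n\le b_n-\Delta$ on $U$ for large $n$. Under $\P_n$ we have $f^*\ge b_n$, and $\sigma_n\le2\varepsilon_n$ everywhere. Hence $\gamma_n(x;f^*)\ge\Delta/(2\varepsilon_n)$ on $U$. Together with Lemma~\ref{lem:null}, this gives $\sup_U\alpha_n\to0$.

By Lemma~\ref{lem:probe}, there is a fixed $t$ with $\P_n(f^*<M_n(t))\ge1/2$ for large $n$. At a point $x$ attaining $M_n(t)$, this event is $\{\gamma_n(x;f^*)<t\}$, so $\alpha_n(x)\ge\psi_1(t)/2$. By \eqref{eq:greedy}, only finitely many evaluations fall in $U$, which contradicts density. Lemma~\ref{lem:peak} gives the last assertion.
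\end{proof}

\paragraph{No tie-breaking convention is needed.} The failure result in \citep[Proposition~1]{hassoon} is stated under such a convention, because the information in its direct probe decays to zero. Here the probe's information stays bounded away from zero, and it eventually exceeds that of a remote evaluation by any prescribed factor.

\subsection{Information about the location alone}\label{sec:es}

Lemma~\ref{lem:null} covers ES, but Lemma~\ref{lem:probe} gives no lower bound on its score. Near a peak, $x^*$ is determined to first order by the slope at $\xh_n$. If two design points closely and symmetrically bracket $\xh_n$ and all others are distant, a new value mostly measures curvature and says little about that slope. We must show that ES avoids such arrangements.

Let $D=1$, and let $d_1(z)\le d_2(z)\le d_3(z)$ be the distances from $z$ to the three nearest points of $S_n$. Call a posterior \emph{$\omega$-balanced} if $d_3(\xh_n)\le\omega\,d_1(\xh_n)$.

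\begin{lemma}[ES avoids the center]\label{lem:center}
Let $D=1$ and $2<\nu<3$. There is $c_0\in(0,1/8]$, depending only on the prior, with the following property. For every $\omega$ and every resolving sequence of $\omega$-balanced posteriors, the numbers
\[
A_n=\sup\big\{\aES_n(x):\ |x-\xh_n|\le c_0\,d_1(\xh_n)\big\}
\]
satisfy $\limsup A_n<\infty$ and $\liminf\,(\sup\aES_n-A_n)>0$.
\end{lemma}

Call an ES policy \emph{$\zeta$-greedy} if $\aES_n(x_{n+1})\ge\min\{\sup\aES_n,\,1/\zeta\}-\zeta$ at each step. Exact maximization is $\zeta$-greedy for every $\zeta>0$.

\begin{theorem}[ES fails]\label{thm:es}
Let $D=1$ and $2<\nu<3$. There are $\zeta>0$ and $N_0$ such that, for every $N\ge N_0$, every $\zeta$-greedy ES policy started from $S_0=\{0,1/N,\dots,1\}$ fails.
\end{theorem}

\emph{Proof sketch (full proof in Appendix~\ref{app:es}).} The constant $c_0$ does not depend on $\omega$. While the posterior is balanced, each new point can therefore reduce the distance from the design to the peak by at most a fixed factor. This preserves balance for a suitable $\omega$. Balance keeps $\sup\aES_n$ away from zero, so Lemma~\ref{lem:null} excludes a remote interval at every step. \qed

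\subsection{Sampling restores consistency but not efficiency}\label{sec:mc}

In \emph{$K$-sample MES}, each step draws independent samples $m_1,\dots,m_K$ from the posterior law of $f^*$ and applies \eqref{eq:greedy} to
\[
\alpha_n(x)=\frac1K\sum_{j=1}^K\psi\big(\gamma_n(x;m_j)\big).
\]
This randomized policy lies outside $\Pi$. It can leave the current peak, but one ordinary sample is enough to keep it there.

\begin{theorem}[The exponent of Monte Carlo MES]\label{thm:mc}
Let $D\ge1$ and $\nu>2$, and let $S_0$ be any finite set.
\begin{enumerate}
\item[(a)] For each fixed $K$, there is $C$ such that $K$-sample MES has $R_n\le Cn^{-1/K}(\log n)^C$ for $n\ge3$.
\item[(b)] For each fixed $K$ and every $a>1/K$, it has $\limsup_n n^aR_n=\infty$.
\item[(c)] If step $n$ uses $K_n$ samples, where $K_n\ge c\log n$ for some $c>0$, then the policy fails.
\end{enumerate}
\end{theorem}

\emph{Proof sketch (full proof in Appendix~\ref{app:mc}).} Suppose that the most promising point of a remote ball exceeds $b_n$ with posterior probability $p$. By Lemma~\ref{lem:probe}, a sample is high enough to permit an evaluation there with probability at most $p^{1-o(1)}$. All $K$ samples must be this high. If $p$ decayed polynomially faster than $n^{-1/K}$, the ball would be visited only finitely often, which gives (b). Part (c) is similar. For (a), we show that steps on which all samples are high reduce uncertainty at a near-optimal point, and that only polylogarithmically many such steps are expected. \qed

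For comparison, evaluating a regular grid that includes the boundary gives $R_n=O(n^{-2/D})$, by Taylor expansion within the smallest face of $X$ that contains $x^*$. MES has a worse exponent as soon as $K>D/2$. For the value $K=100$ used in most experiments of \citep{wang}, the exponent is $1/100$ in every dimension.

\subsection{Modeling assumptions}
\begin{enumerate}
\item The domain is a continuum and evaluations are exact. On a finite domain the probe is eventually exhausted. Discretization, numerical jitter, and finite precision change the asymptotics.
\item The prior is fixed and correct. Neither misspecification nor hyperparameter estimation contributes to the failure.
\item The samples in Theorem~\ref{thm:mc} come from the true posterior of $f^*$. Gumbel and random-feature samplers are not analyzed, nor are the moment-matching approximations used for ES and JES.
\end{enumerate}

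\section{Related work}\label{sec:related}

\paragraph{Capability gating.} Our strategy resembles that of Hassoon and Dredze \citep{hassoon}: identify the necessary action with a null action and exhibit a probe that always outranks it. Following them, we then ask whether randomization helps. Their results concern constructed instances with prerequisites, and they do not treat Gaussian process optimization. No theorem of theirs is used in our proofs.

\paragraph{Guarantees for entropy search.} Wang and Jegelka \citep{wang} state a regret bound for one-sample MES and find empirically that performance is insensitive to $K$. Takeno et al.\ \citep{takeno22} identify problems in that proof. Bayesian regret bounds for the one-sample rule with noisy observations are established in \citep{takeno24}. Takeno \citep{takeno26} proves convergence of a different one-step lookahead rule, based on variance reduction with an added exploration term. Examples in which MES over-exploits at a single step appear in \citep{nguyen}, where the effect is attributed to its approximations. Theorem~\ref{thm:main} shows that with exact evaluations the unapproximated criterion over-exploits permanently.

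\paragraph{Consistency of other criteria.} Vazquez and Bect \citep{vazquez} and Bect, Bachoc, and Ginsbourger \citep{bect} prove consistency of expected improvement. The latter use a nonnegative supermartingale that measures residual uncertainty, which forces the one-step gains to vanish. Lemma~\ref{lem:probe} shows that the gains of MES do not vanish along resolving sequences. Known counterexamples for expected improvement use a particular objective \citep{yarotsky} or estimated hyperparameters \citep{bull}. Ours have positive probability under the algorithm's own prior. Hiding a peak in an unvisited ball, as in Lemma~\ref{lem:peak}, is a classical device; see \citep{bull}.

\paragraph{Screening and posterior sampling.} Lemma~\ref{lem:screen} in the appendix is a form of the screening effect in kriging \citep{stein}. We need it uniformly over designs and give a direct proof. The upper bound in Theorem~\ref{thm:mc} combines the posterior sampling argument of Russo and Van Roy \citep{russo} with a count of near-optimal cells, in the spirit of \citep{defreitas}.

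\section{Discussion: scope and limitations}\label{sec:discussion}

\paragraph{Asymptotic statements.} The theorems are compatible with good performance at small budgets. In particular, the failure probability in Theorem~\ref{thm:es} is very small when the initial grid is fine. What they establish is that, with exact evaluations, a convergence guarantee must come from some departure from the information criterion. Theorem~\ref{thm:mc} gives a case in which a more accurate approximation of the closed-form criterion has a strictly worse rate.

\paragraph{Open directions.} We do not know whether ES fails from every initial design, in higher dimensions, or for $\nu\ge3$. Our arguments do not cover $\nu\le2$, where peaks are not quadratic, or the squared exponential kernel, whose native space has no bump functions. The lower bound in Theorem~\ref{thm:mc}(b) holds along a subsequence. Finally, the separation in \citep{hassoon} holds for every fixed lookahead depth, whereas ours treats one-step scores.

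\appendix

\section{Full proofs}\label{app:proofs}

The letters $c$ and $C$ denote positive constants that may change between occurrences. They never depend on the step or on the evaluation point. Balls $B(x,r)$ are open.

\subsection{Standard facts and the hidden peak}\label{app:facts}

We use the Borell--TIS inequality \citep{aw}: if $W$ is a bounded centered Gaussian process with standard deviations at most $v$, then $\P(\sup W\ge\E\sup W+u)\le e^{-u^2/(2v^2)}$ for $u\ge0$. In particular, $\|f\|$ has Gaussian tails.

Put $s=\nu+D/2$, and let $\Lambda$ be the Fourier multiplier with symbol $\langle\xi\rangle=(\kappa^2+|\xi|^2)^{1/2}$. The Cameron--Martin space of $f$ is the Sobolev space $\cH=H^s(\R^D)$, with norm proportional to $\|\Lambda^sh\|_{L^2}$. Its restrictions to $X$ include all polynomials, so the law of $f$ has full support in $C^2(X)$. Regular functions form a nonempty open set. Hence $f$ is regular with positive probability.

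If $\ell$ evaluates a function or a first derivative at a point, Hilbert space duality gives, for every $S\subset X$,
\begin{equation}\label{eq:dual}
\sd(\ell f\mid f|_S)=\max\{\ell h:\ \|h\|_\cH\le1,\ h|_S=0\}.
\end{equation}
For a smooth $\chi$ supported in the unit ball and $r\le1$, we have $\|\chi((\cdot-x)/r)\|_\cH\le Cr^{-\nu}$. Taking $\chi$ even or odd in \eqref{eq:dual} gives
\begin{equation}\label{eq:bump}
\begin{aligned}
\sd(f(x)\mid f|_S)&\ge cr^{\nu}&&\text{if }S\cap B(x,r)=\emptyset,\\
\sd(\partial_1f(x)\mid f|_S)&\ge cr^{\nu-1}&&\text{if }S\cap B(x,r)\subset\{x\}.
\end{aligned}
\end{equation}

By Jensen's inequality, $\varepsilon(S)$ does not increase as $S$ grows. Martingale convergence in the separable Banach space $C^2(X)$ shows that $\varepsilon(S_n)\to0$ for every increasing sequence of sets with dense union. It also shows that, under any policy, $\mu_n$ converges almost surely in $C^2(X)$. The limit agrees with $f$ on the design, so it equals $f$ when the design is dense. This proves the assertion following Definition~\ref{def:resolving}.

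For $D=1$, the Bernstein polynomial $\mathsf B_Nf$ depends only on the values on $\{0,1/N,\dots,1\}$, converges to $f$ in $C^2$, and has norm at most $\|f\|$. Consequently,
\begin{equation}\label{eq:grid}
\varepsilon(\{0,1/N,\dots,1\})\le2\,\E\|f-\mathsf B_Nf\|\to0.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:peak}]
By countability, there are a ball $B\subset X$ and a number $L$ such that the event
\[
G=\{\text{the design avoids }B,\ \textstyle\sup_X|f|\le L\}
\]
has positive probability. Choose smooth $h_1,h_2\ge0$ with disjoint supports in $B$ and maxima $a+2L$. On $G$, running the policy on $f+h_i$ with the same randomness gives the same history and the same $z_n$. For at least one $i$ we have $h_i(z_n)=0$, and the error of $z_n$ for $f+h_i$ is then at least $a$.

The Cameron--Martin theorem provides strictly positive functions $w_i$ with $\E F(f)=\E[F(f+h_i)w_i(f)]$ for all measurable $F\ge0$. Apply this to the indicator that the error is at least $a$, and add the two identities. The result is
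\[
2\,\P\big(f^*-f(z_n)\ge a\big)\ge\E\big[1_G\min\{w_1(f),w_2(f)\}\big]>0,
\]
and the middle expression depends on neither $n$ nor $z_n$.
\end{proof}

\subsection{Remote evaluations}\label{app:null}

Fix a resolving sequence and a remote ball $U$. Choose $\delta\in(0,1)$ such that the closed $\delta$-neighborhood $U^+$ of $U$ is also a remote ball. Since $b_n\to f_0(x_0)$, there is $\Delta>0$ such that, for large $n$,
\begin{equation}\label{eq:gap}
\mu_n\le b_n-\Delta\quad\text{on }U^+.
\end{equation}
For $x\in U\setminus S_n$ and $k\ge0$, put $B_k=B(x,2^{-k}\delta)$ and
\[
\tau_{n,k}(x)=\sd\big(f(x)\mid f|_{S_n\cup(X\setminus B_k)}\big)\big/\sigma_n(x)\le1.
\]

\begin{lemma}[Screening]\label{lem:screen}
We have $\log(1/\tau_{n,k}(x))\le C(k+1)$, and $\tau_{n,0}(x)\to1$ uniformly in $x\in U\setminus S_n$.
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, some $g$ in the unit ball of $\cH$ vanishes on $S_n$ and has $g(x)=\sigma_n(x)$. Fix a smooth $\chi$ supported in $B(0,\delta)$ with $0\le\chi\le1=\chi(0)$, and let $\chi_k=\chi(2^k(\cdot-x))$. The product $\chi_kg$ vanishes on $S_n$ and outside $B_k$, so \eqref{eq:dual} gives $\tau_{n,k}(x)\ge1/\|\chi_kg\|_\cH$. By the Leibniz rule and interpolation, multiplication by $\chi_k$ has norm at most $C2^{k\lceil s\rceil}$ on $\cH$. This proves the first assertion.

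For the second, take any points $y_n\in U\setminus S_n$ with associated functions $g_n$. Every subsequence has a further subsequence along which $y_n\to y$ and $g_n\to g$ weakly in $\cH$. It suffices to prove $\limsup\|\chi(\cdot-y_n)g_n\|_\cH\le1$ along it. The multipliers converge in operator norm, so we may replace $\chi(\cdot-y_n)$ by $\tilde\chi=\chi(\cdot-y)$.

The unit ball of $\cH$ is equicontinuous and the sets $S_n$ fill $X$, so $g=0$ on $X$. Hence $\tilde\chi g_n=\tilde\chi w_n$, where $w_n=g_n-g$ tends weakly to zero and $\limsup\|w_n\|_\cH\le1$. In Fourier variables, the operator $A=\Lambda^s\tilde\chi\Lambda^{-s}-\tilde\chi$ has a kernel bounded by
\[
C\,|\widehat{\tilde\chi}(\xi-\xi')|\,\Big|\frac{\langle\xi\rangle^s}{\langle\xi'\rangle^s}-1\Big|\ \le\ \frac{C\,|\widehat{\tilde\chi}(\xi-\xi')|\,\langle\xi-\xi'\rangle^{s}}{\langle\xi'\rangle}.
\]
Its restriction to $|\xi'|\le\rho$ is Hilbert--Schmidt, and the remainder has norm $O(1/\rho)$ by Young's inequality. Thus $A$ is compact on $L^2$, and $A\Lambda^sw_n\to0$ in norm. The identity $\Lambda^s(\tilde\chi w_n)=\tilde\chi\Lambda^sw_n+A\Lambda^sw_n$ and the bound $|\tilde\chi|\le1$ finish the proof.
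\end{proof}

The next inequality lets us describe the optimum differently on different events. We write $\Ent$ for Shannon entropy.

\begin{lemma}[Information by cases]\label{lem:cases}
Let $Y$ be standard normal and $J$ a random nonnegative integer. Suppose that on $\{J=k\}$ the variable $T$ is a function of a variable $W_k$. Suppose also that $\P((W_k,Y)\in\cdot\,,\,J=k)$ has density at most $L_k$ with respect to $Q_k\otimes N(0,1)$, for a probability measure $Q_k$. If $\Ent(J)$ and $\E\log_+L_J(W_J,Y)$ are finite, then
\[
\MI(T;Y)\le\Ent(J)+\E\log L_J(W_J,Y).
\]
\end{lemma}

\begin{proof}
By data processing, $\MI(T;Y)\le\MI((J,W_J);Y)$. The latter is at most the relative entropy of the law of $((J,W_J),Y)$ with respect to $Q\otimes N(0,1)$, for any probability measure $Q$. For $Q=\sum_k\P(J=k)\,\delta_k\otimes Q_k$, the density on $\{J=k\}$ is at most $L_k/\P(J=k)$.
\end{proof}

If $(W,Y)$ is jointly Gaussian, $Q$ is the law of $W$, and $\tau=\sd(Y\mid W)>0$, then the joint law has density $L$ with respect to $Q\otimes N(0,1)$, where
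\begin{equation}\label{eq:L}
\log L=\log(1/\tau)+\tfrac12(Y^2-V^2),\qquad V=(Y-\E[Y\mid W])/\tau.
\end{equation}
Here $V$ is standard normal and has correlation $\tau$ with $Y$.

\begin{proof}[Proof of Lemma~\ref{lem:null}]
All estimates are uniform in $x\in U\setminus S_n$. We first bound the probability that $x^*$ is near $x$. Since $f^*\ge b_n$, \eqref{eq:gap} and Markov's inequality give $\P_n(x^*\in B_0)\le\varepsilon_n/\Delta$.

Let $\rho>0$ be small enough that $\rho'=\rho^{1/(4\nu)}\le\delta$, and note that $\E_n\|f\|\le\|\mu_n\|+\varepsilon_n\le C$. There are two cases.
\begin{itemize}
\item If $B(x,\rho')$ contains a point $z\in S_n$, then $f(z)\le f^*-\Delta$. The event $x^*\in B(x,\rho)$ forces $\|f\|\ge\Delta/(2\rho')$, which has probability at most $C\rho'$.
\item Otherwise, \eqref{eq:bump} shows that $\partial_1f(x)$ has posterior standard deviation at least $c\rho^{1/4}$. The event $x^*\in B(x,\rho)$ forces $|\partial_1f(x)|\le\rho\|f\|$, because $x^*$ is then interior. So either $\|f\|\ge\rho^{-1/2}$ or $|\partial_1f(x)|\le\rho^{1/2}$. This has probability at most $C\rho^{1/4}$.
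\end{itemize}
Let $J$ be the least $k$ with $x^*\notin B_k$. We have shown that
\[
\P_n(J>k)\le\min\{\varepsilon_n/\Delta,\ C2^{-k/(4\nu)}\}.
\]
Thus $\E_nJ\to0$. The geometric law maximizes entropy for a given mean, so $\Ent(J)\to0$ as well.

Apply Lemma~\ref{lem:cases} with $T=(x^*,f^*)$, $Y=e_n(x)/\sigma_n(x)$, and $W_k=f|_{X\setminus B_k}$. Write $V_0$ for the variable in \eqref{eq:L} associated with $W_0$. By Lemma~\ref{lem:screen},
\[
\aJES_n(x)\le\Ent(J)+\log\frac1{\tau_{n,0}(x)}+\tfrac12\E_n|Y^2-V_0^2|+\E_n\Big[\big(2CJ+\tfrac12Y^2\big)1_{J\ge1}\Big].
\]
Cauchy--Schwarz gives $\E_n|Y^2-V_0^2|\le2\sqrt{2-2\tau_{n,0}(x)}$ and $\E_n[Y^21_{J\ge1}]\le\sqrt{3\,\P_n(J\ge1)}$. Every term therefore tends to zero.
\end{proof}

\subsection{The probe}\label{app:probe}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Write $\xh=\xh_n$. Because $\mu_n$ converges in $C^2$ to a regular function, there are $\lambda,L,r_0>0$ such that, for large $n$, we have $B(\xh,2r_0)\subset X$ and
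\[
\lambda|x-\xh|^2\le\mu_n^*-\mu_n(x)\le L|x-\xh|^2\qquad(x\in X).
\]
Let $u=M_n(t)-\mu_n^*$. Then $u>0$. This is immediate if $\xh\notin S_n$. If $\xh\in S_n$, the derivative $\partial_1f(\xh)$ has positive posterior variance by \eqref{eq:bump}, so $\sigma_n$ grows linearly in that direction while $\mu_n$ falls at most quadratically. It follows that $\sigma_n>0$ at every point attaining $M_n(t)$.

The centered Gaussian process $W(x)=e_n(x)/(M_n(t)-\mu_n(x))$ has standard deviations at most $1/t$, and $f^*\ge M_n(t)$ exactly when $\sup W\ge1$. Its denominator is at least $u+\lambda|x-\xh|^2$. Expanding the numerator at $\xh$ gives
\begin{equation}\label{eq:W}
\sup|W|\le\frac{|e_n(\xh)|}{u}+\frac{|\nabla e_n(\xh)|}{2\sqrt{\lambda u}}+\frac{\|e_n\|}{2\lambda}.
\end{equation}
The definition of $M_n(t)$ gives $\sigma_n(x)\le(u+L|x-\xh|^2)/t$. In particular, the first term of \eqref{eq:W} has mean at most $1/t$. If $\sqrt u\le r_0$, a difference quotient with step $\sqrt u$ in direction $i$ gives
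\[
\E_n|\partial_ie_n(\xh)|\le\sqrt u\,\big((2+L)/t+\varepsilon_n/2\big).
\]
If $\sqrt u>r_0$, then $\E_n|\nabla e_n(\xh)|\le\sqrt u\,\varepsilon_n/r_0$. In both cases $\E_n\sup W\le C(1/t+\varepsilon_n)$, with $C$ independent of $t$. This is at most $\eta$ for $t\ge t_0$ and $n\ge n_0$, and the Borell--TIS inequality gives the claim.
\end{proof}

\subsection{Entropy search on an interval}\label{app:es}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
We work under $\P_n$ for large $n$ and drop the index. Put $r=d_1(\xh)$, which is positive and tends to zero, and let $\cI=(\xh-r/2,\xh+r/2)$. In this proof $c,C$ depend only on the prior, while $c_\omega,C_\omega$ may also depend on $\omega$. For $2<\nu<3$ the spectral density gives
\begin{equation}\label{eq:holder}
\sd\big(f''(x)-f''(y)\big)\le C|x-y|^{\nu-2}
\end{equation}
under the prior, and hence after any conditioning on values of $f$.

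\emph{Step 1: local scales.} The error $e$ vanishes at three points of $[\xh-\omega r,\xh+\omega r]$. Its first and second divided differences there are zero. These are averages of $e'$ and of $e''/2$ against deterministic probability measures on the interval. By \eqref{eq:holder} and two integrations, throughout that interval,
\begin{equation}\label{eq:scales}
\sd f''\le C_\omega r^{\nu-2},\qquad \sd f'\le C_\omega r^{\nu-1},\qquad \sigma\le C_\omega r^\nu.
\end{equation}
Write $v(y)=\sd f'(y)$ and $Z_y=e'(y)/v(y)$. On $\cI$ we have $v\ge cr^{\nu-1}$ by \eqref{eq:bump}. Therefore $\log v$ and $y\mapsto Z_y\in L^2$ are $(C_\omega/r)$-Lipschitz on $\cI$. Next apply \eqref{eq:dual} to a bump that equals one on $\cI$ and is supported in $B(\xh,r)$; the formula is unchanged if a derivative is added to the conditions. It gives $\sd(f(x)\mid f'(y))\ge cr^\nu$ for $x,y\in\cI$, and so
\begin{equation}\label{eq:nondeg}
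1-\operatorname{corr}\big(f(x),f'(y)\big)^2\ge c_\omega\qquad(x,y\in\cI).
\end{equation}

\emph{Step 2: the correlation with the slope is monotone near $\xh$.} Let $\varrho(x)=\operatorname{corr}(f(x),f'(\xh))$. For $x\in\cI$, a subscript $x$ denotes further conditioning on $f(x)$. Differentiation gives
\begin{equation}\label{eq:deriv}
\varrho'(x)=\frac{\Cov_x\big(f'(x),f'(\xh)\big)}{\sigma(x)\,v(\xh)}.
\end{equation}
Put $w=\sd_xf'(x)$, so that $w\ge cr^{\nu-1}$ by \eqref{eq:bump}. Let $z$ be a design point nearest to $\xh$. Then $r/2\le|z-x|\le3r/2$, and $f(z)-f(x)$ is known under the conditioning. Taylor's formula and \eqref{eq:holder} yield
\[
\sd_x\Big(f'(x)(z-x)+\tfrac12f''(x)(z-x)^2\Big)\le Cr^\nu.
\]
Hence $\sd_xf''(x)\le Cw/r$, and by \eqref{eq:holder} the same bound holds for $\sd_xf''(y)$ at every $y\in\cI$. These constants do not involve $\omega$. We can therefore choose $c_0\le1/8$, depending only on the prior, such that
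\[
\sd_x\big(f'(x)-f'(\xh)\big)\le w/2\qquad\text{whenever }|x-\xh|\le2c_0r.
\]
On this range the numerator of \eqref{eq:deriv} is at least $w^2/2$, so \eqref{eq:scales} gives $\varrho'\ge c_\omega/r$. Consequently,
\begin{equation}\label{eq:rhogap}
\max_\pm|\varrho(\xh\pm2c_0r)|\ge|\varrho(x)|+c_\omega\qquad\text{whenever }|x-\xh|\le c_0r.
\end{equation}
The lemma now follows from \eqref{eq:nondeg} and \eqref{eq:rhogap}, once we show that
\begin{equation}\label{eq:linear}
\aES(x)=-\tfrac12\log\big(1-\varrho(x)^2\big)+o(1)\qquad\text{uniformly for }|x-\xh|\le2c_0r.
\end{equation}
It suffices to treat a subsequence, with one such point $x$ for each $n$, along which $\varrho(x)\to\bar\varrho\in(-1,1)$. Put $Y=e(x)/\sigma(x)$.

\emph{Step 3: the lower bound in \eqref{eq:linear}.} Let $\lambda=-f_0''(x_0)$. Since $\|f-f_0\|\to0$ in probability, $x^*\to x_0$ in probability, and $f'(x^*)=0$ with probability tending to one. Also $f'(\xh)=v(\xh)Z_{\xh}$. The mean value theorem gives
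\begin{equation}\label{eq:local}
\lambda(x^*-\xh)/v(\xh)-Z_{\xh}\to0\quad\text{in probability}.
\end{equation}
Thus an affine image of $x^*$, together with $Y$, converges in law to a normal pair with correlation $\bar\varrho$. Mutual information is lower semicontinuous under convergence in law, which proves the lower bound. Since $v(\xh)/r\to0$, we also obtain $(x^*-\xh)/r\to0$ in probability.

\emph{Step 4: the upper bound in \eqref{eq:linear}.} Apply Lemma~\ref{lem:cases} to $T=x^*$, with $J=0$ if $x^*\in\cI$ and $J=1$ otherwise. Then $\P(J=1)\to0$ and $\Ent(J)\to0$. Take $W_1=f|_{X\setminus\cI}$. Since $|x-\xh|\le r/4$, equations \eqref{eq:bump}, \eqref{eq:L}, and \eqref{eq:scales} give $\log L_1\le C_\omega+Y^2/2$. The case $J=1$ therefore contributes at most $o(1)$.

Take $W_0=x^*$. We use Rice's formula \citep[Chapter~3]{aw}: if a Gaussian process $g$ on an interval has $C^1$ paths and nondegenerate marginals, its zeros have intensity $\E[|g'(y)|\mid g(y)=0]$ times the density of $g(y)$ at zero. Apply it to $f'$ conditionally on $Y$, which \eqref{eq:nondeg} permits. For $y\in\cI$ define
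\[
z_y=-\frac{\mu'(y)}{v(y)},\quad p_y=\frac{\phi(z_y)}{v(y)},\quad \beta_y=\operatorname{corr}(Y,Z_y),\quad H(y,u)=\E\big[|f''(y)|\ \big|\ f'(y)=0,\ Y=u\big].
\]
Given $f'(y)=0$, the variable $Y$ is normal with mean $\beta_yz_y$ and variance $1-\beta_y^2$; call this density $q_y$. On $\{J=0\}$ the point $x^*$ is a zero of $f'$, so $(x^*,Y)$ has density at most $p_y\,q_y(u)H(y,u)$ on that event.

Let $Q_0(dy)=\lambda p_y\,dy/a$ on $\cI$, where $a=\int_\cI\lambda p_y\,dy$. Substituting $y=\xh+v(\xh)t/\lambda$ turns the integrand into one that converges to $\phi(t)$ and is bounded by $C_\omega\phi(c_\omega t)$. Hence $a\to1$. Gaussian regression, with \eqref{eq:scales} and \eqref{eq:nondeg}, gives
\[
H(y,u)\le|\mu''(y)|+C_\omega r^{\nu-2}(1+|z_y|+|u|).
\]
For $L_0(y,u)=aH(y,u)q_y(u)/(\lambda\phi(u))$ we conclude that
\[
\log L_0(y,u)\le o(1)\,(1+|z_y|+|u|)-\tfrac12\log(1-\beta_y^2)+\frac{u^2}2-\frac{(u-\beta_yz_y)^2}{2(1-\beta_y^2)}.
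\]
Set $(y,u)=(x^*,Y)$ and take expectations on $\{J=0\}$, term by term.
\begin{itemize}
\item We have $z_{x^*}=Z_{x^*}$, and $\E\sup_\cI|e'|\le\E|e'(\xh)|+\int_\cI\E|e''|\le C_\omega r^{\nu-1}$. So $\E\sup_\cI|Z_y|\le C_\omega$, and the first term contributes $o(1)$.
\item By Steps 1 and 3, $\beta_{x^*}\to\bar\varrho$ in probability. The second term is bounded, so its contribution tends to $-\frac12\log(1-\bar\varrho^2)$.
\item The third term contributes at most $1/2$.
\item By Step 1 and \eqref{eq:local}, $z_{x^*}-Z_{\xh}\to0$ in probability. The subtracted fraction, multiplied by $1_{J=0}$, thus converges in law to half the square of a standard normal variable. By Fatou's lemma, the lower limit of its mean is at least $1/2$.
\end{itemize}
This proves \eqref{eq:linear} and the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:es}]
Let $f_0(x)=-(x-\frac12)^2$, $U=[\frac18,\frac14]$, $m=2/c_0\ge16$, and $\omega=2m^2$.

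\emph{A uniform form of the lemmas.} There are $\zeta,\eta>0$ and $N_1$ with the following property. Suppose that a posterior is $\omega$-balanced, that $\|\mu-f_0\|\le\eta$, and that its evaluated set contains $\{0,1/N,\dots,1\}$ for some $N\ge N_1$. Then every $\zeta$-greedy choice $x$ satisfies
\begin{equation}\label{eq:choice}
x\notin U\qquad\text{and}\qquad|x-\xh|>c_0\,d_1(\xh).
\end{equation}
If not, take a counterexample with $\zeta=\eta=1/k$ and $N_1=k$ for each $k$. By \eqref{eq:grid} these posteriors form a resolving sequence. The $k$th choice has score at least $\min\{\sup\aES_k,k\}-1/k$. By Lemma~\ref{lem:null}, it also has score at most $\max\{A_k,o(1)\}$. This contradicts Lemma~\ref{lem:center}. Decreasing $\eta$ if necessary, we may assume that $\eta\le c_0/(4m)$.

\emph{An event of positive probability.} Let $G$ be the event that
\[
\|f-f_0\|\le\eta/2,\qquad\operatorname{dist}(x^*,S_0)\ge1/(4N),\qquad\sup_n\|e_n\|\le\eta/2.
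\]
The first condition has a probability $p>0$ that does not depend on $N$, and it makes $x^*$ interior. By Rice's formula, the law of $x^*$ is absolutely continuous on $(0,1)$. The second condition restricts $x^*$ to a set with period $1/N$ and density $1/2$. By the Riemann--Lebesgue lemma for periodic functions, the probability of the first two conditions together tends to $p/2$ as $N\to\infty$. Finally, $e_n=e_0-\E_ne_0$. Markov's and Doob's inequalities show that the third condition fails with probability at most $8\varepsilon(S_0)/\eta$, which tends to zero. So $\P(G)>0$ for all $N\ge N_0$, for some $N_0\ge N_1$.

\emph{Confinement.} Work on $G$, and abbreviate $d_i=d_i(x^*)$. We prove by induction that
\begin{equation}\label{eq:inv}
d_2\le m\,d_1\qquad\text{and}\qquad d_3\le m\,d_2
\end{equation}
at every step. Initially $d_3\le3/(2N)\le6d_1$. Suppose that \eqref{eq:inv} holds at step $n$. By Rolle's theorem, $e_n'$ has a zero within $d_2$ of $x^*$. Hence
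\[
|\mu_n'(x^*)|=|e_n'(x^*)|\le\eta m\,d_1\le c_0d_1/4.
\]
Since $\|\mu_n-f_0\|\le\eta$, we have $\mu_n''\le-1$, and so $|\xh_n-x^*|\le c_0d_1/4$. It follows that $d_1(\xh_n)\ge3d_1/4$ and $d_3(\xh_n)\le(m^2+1)d_1\le\omega\,d_1(\xh_n)$. Thus \eqref{eq:choice} applies, and
\[
|x_{n+1}-x^*|\ge\tfrac34c_0d_1-\tfrac14c_0d_1=d_1/m.
\]
Inserting a distance of at least $d_1/m$ into the sorted list of distances preserves \eqref{eq:inv}. This completes the induction.

On $G$, no point of $U$ is therefore evaluated after the initial grid. Lemma~\ref{lem:peak} shows that the policy fails.
\end{proof}

\subsection{Monte Carlo MES}\label{app:mc}

\begin{proof}[Proof of Theorem~\ref{thm:mc}(b) and (c)]
If either assertion is false, Lemma~\ref{lem:peak} implies that the design is almost surely dense. Consider a run in which $f$ is regular and the posteriors are resolving. Choose a remote ball $U$ with rational center and radius. We show that $\sum_n\P_n(x_{n+1}\in U)<\infty$ on almost every such run. L\'evy's conditional Borel--Cantelli lemma, applied to the countably many possible balls, then shows that $U$ is visited finitely often. This contradicts density.

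Let $t_n=\inf_{x\in U\setminus S_n}\gamma_n(x;b_n)$. By \eqref{eq:gap}, $t_n\ge\Delta/(2\varepsilon_n)\to\infty$. Every sample is at least $b_n$, so every score in $U$ is at most $\psi(t_n)$.

\emph{Part (c).} Use Lemma~\ref{lem:probe} with $\eta=1/2$. For a sufficiently large fixed $t$ and all large $n$, the probability that at least half of the samples reach $M_n(t)$ is at most $(2e^{-t^2/16})^{K_n}\le n^{-2}$. Outside this event, a point attaining $M_n(t)$ has score at least $\psi(t)/2$. Since $\psi(t_n)\to0$, condition \eqref{eq:greedy} then excludes $U$.

\emph{Part (b).} Suppose that $R_n=O(n^{-a})$, and fix $a'\in(1/K,a)$. The conditional regret $\bar R_n=\E_nf^*-\mu_n^*$ is a nonnegative supermartingale. Its maximal inequality gives
\[
\P\Big(\sup_{n\ge2^j}\bar R_n\ge2^{-ja'}\Big)\le C2^{-j(a-a')},
\]
so $\bar R_n=O(n^{-a'})$ almost surely.

Choose $x\in U\setminus S_n$ with $\gamma_n(x;b_n)\le t_n+1$. The variable $f(x)-f(\xh_n)$ has posterior mean $-d$, where
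\[
d=\mu_n^*-\mu_n(x)=(1+o(1))(b_n-\mu_n(x))\qquad\text{and}\qquad d\ge\Delta.
\]
Eventually $\xh_n\notin U^+$, so by Lemma~\ref{lem:screen} its standard deviation is at least $(1-o(1))\sigma_n(x)$. For every fixed $\eta>0$,
\[
\bar R_n\ge\E_n\big(f(x)-f(\xh_n)\big)_+\ge\eta\Delta\,\Phi\big(-(1+\eta+o(1))\,t_n\big).
\]
Since $\eta$ is arbitrary, it follows that $t_n^2/2\ge(a'-o(1))\log n$.

Now fix $\eta\in(0,1)$ with $K(1-\eta)^4a'>1$, and let $t=(1-\eta)t_n$. If some sample is below $M_n(t)$, a point attaining $M_n(t)$ has score at least $\psi(t)/K$. Because $\psi(t)/\psi(t_n)\to\infty$, condition \eqref{eq:greedy} then excludes $U$ for large $n$. Lemma~\ref{lem:probe} therefore gives
\[
\P_n(x_{n+1}\in U)\le\exp\big(-K(1-\eta)^4t_n^2/2\big)\le n^{-K(1-\eta)^4a'+o(1)},
\]
which is summable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mc}(a)]
Fix a large horizon $N$, and let $t=C_0\sqrt{\log N}$. For a large constant $C_0$ and every $n$, each of the events
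\begin{equation}\label{eq:bad}
\|f\|>t,\qquad f^*>M_n(t)+\tfrac1{2N},\qquad f(x_{n+1})<\mu_n(x_{n+1})-t\sigma_n(x_{n+1})
\end{equation}
has probability at most $N^{-2}$. For the second event, take a union bound for $f>\mu_n+t\sigma_n$ over an $N^{-2}$-net of $X$, and use $\|f\|\le t$ between net points. For the third, note that $x_{n+1}$ and $f$ are independent given the history. The bound for the second event also holds with the sample $m_1$ in place of $f^*$.

Call step $n<N$ \emph{productive} if $x=x_{n+1}$ satisfies
\[
\sigma_n(x)\ge1/(3tN)\qquad\text{and}\qquad f^*-f(x)\le4t\sigma_n(x).
\]
Let $\mathcal N$ be the number of productive steps, and put $q_n=\P_n(f^*\ge\mu_n^*+1/N)$.

\emph{High samples give productive steps.} Given the history, $f^*,m_1,\dots,m_K$ are independent and identically distributed. The event that every $m_j$ is at least $\max\{f^*,\mu_n^*+1/N\}$ therefore has conditional probability at least
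\[
(1-q_n)q_n^K+\frac{q_n^{K+1}}{K+1}\ge\frac{q_n^K}{K+1}.
\]
Suppose that it occurs, that $m_1\le M_n(t)+1/(2N)$, and that the third event in \eqref{eq:bad} does not occur. At a point $z$ attaining $M_n(t)$ we have
\[
1/N\le m_1-\mu_n(z)\le t\sigma_n(z)+1/(2N).
\]
Hence $\sigma_n(z)>0$ and $\gamma_n(z;m_1)\le2t$. By \eqref{eq:greedy}, the chosen point $x$ has score at least $\theta\psi(2t)/K$, which exceeds $\psi(3t)$ for large $N$. So $\gamma_n(x;m_j)<3t$ for some $j$, and $3t\sigma_n(x)\ge\max\{1/N,\,f^*-\mu_n(x)\}$. The step is therefore productive. Summing over $n$ gives
\begin{equation}\label{eq:sumq}
\sum_{n<N}\E\,q_n^K\le(K+1)\big(\E\,\mathcal N+2/N\big).
\end{equation}

\emph{Few steps are productive.} Group the productive steps by the power of two $w$ with $\sigma_n(x_{n+1})\in[w,2w)$. There are $O(\log N)$ groups, with $1/(6tN)\le w\le1$. For one group, partition $X$ into congruent cubes of side $\rho\asymp\sqrt w$. Choose $\rho$ small enough that, in each cube, the first-order Taylor remainder of $f$ about the center has prior standard deviation at most $w/2$.

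Suppose that a cube receives $k\ge2(D+1)$ points of the group, and let $\Sigma$ be the prior kernel matrix of these points. Its determinant is a product of successive conditional variances. Each is at least $w^2$, because it conditions on only part of the corresponding $S_n$. The $D+1$ largest eigenvalues of $\Sigma$ are at most $N$. By the Taylor approximation, the other $k-D-1$ eigenvalues sum to at most $kw^2/4$, so their geometric mean is at most $w^2/2$. Therefore
\[
w^{2k}\le N^{D+1}(w^2/2)^{k-D-1},
\]
which gives $k\le C\log N$.

A cube that receives a point of the group contains some $x$ with $f^*-f(x)\le Ct\rho^2$. Assume that $\|f\|\le t$. If the cube touches neither of the faces of $X$ perpendicular to direction $i$, then $x$ can be moved by $\pm\rho$ in that direction within $X$. Taylor's formula gives $|\partial_if|\le Ct\rho$ at $x$, and hence at the center of the cube. At a fixed point, the partial derivatives of $f$ are independent normal variables with a fixed positive variance. The expected number of cubes whose centers satisfy all the applicable constraints is thus at most $(2+\rho^{-1}\cdot Ct\rho)^D$. Summing over groups,
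\[
\E\,\mathcal N\le Ct^D(\log N)^2+N\,\P(\|f\|>t)\le C(\log N)^{2+D/2}.
\]

\emph{Regret.} We have $f^*-\mu_n^*\le\sup e_n$. Given the history, $e_n$ has variances at most one and $\E_n\sup e_n\le\E\|f\|$. The Borell--TIS inequality gives $\E(f^*-\mu_n^*-t)_+\le1/N$, so $R_n\le2/N+t\,\E q_n$. Monotonicity of $R_n$, Jensen's inequality, and \eqref{eq:sumq} now yield
\[
R_N\le\frac2N+t\Big(\frac1N\sum_{n<N}\E\,q_n^K\Big)^{1/K}\le CN^{-1/K}(\log N)^{1/2+(2+D/2)/K}.\qedhere
\]
\end{proof}

\end{document}
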